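# Diminution as a Normal Form: On Replacing Grounding Reductions by a Choice of Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

A *diminution* shrinks the grounding of an answer set program by instantiating its variables over a subset of the constants. Other preprocessing methods may rewrite the program freely, and we determine how much they can gain by doing so. Suppose that some method compresses every restriction of a program to $m$ bits that determine its outcome. Suppose also that the outcome of every restriction is fixed by at most $s$ of its constants.

We prove that there is then a diminution with at most $8sm$ constants, the same outcome, and a certificate that can be checked in polynomial time given the method. The bound is optimal up to the factor 8 unless $\mathsf{NP}=\mathsf{coNP}$.

The obstacle to finding such diminutions is cryptographic. Polynomial-size circuits can always find one of size polynomial in $s$ and $m$ if and only if there is no private information retrieval with short answers and an unbounded client. On efficiently generated instances whose planted solution needs $s$ constants and stays checkable after compression, either $O(sm)$ constants that retain it can be found efficiently, or infinitely-often secure key agreement exists. Under the quadratic residuosity assumption, compression does beat diminution.

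## 1 Introduction

Answer Set Programming (ASP) lets a user state a search problem as rules with variables and hand it to a general solver. Before search begins, the variables are replaced by constants. On instances with many objects this step can exhaust time and memory (Kaufmann et al. 2016). Yang et al. (2025) proposed a direct remedy, *diminution*: instantiate the variables over a chosen set $D$ of constants only. In a grounder this amounts to adding guards, as in

```
grab(X,T) :- object(X), step(T), dom(X), dom(T), not skip(X,T).
```

They report large savings from problem-specific choices of $D$, and they call for a theory of how much such restrictions can save.

A preprocessor can do much more than discard constants. It can merge objects, introduce atoms, or replace the data by an algebraic summary. If these operations are inherently stronger, then on some problems even the best heuristic for $D$ is the wrong tool. We therefore compare diminution with all such methods at once.

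The comparison has two parameters. A *reducer* of size $m$ maps each restricted program $P|_D$ to $m$ bits that determine its outcome, for example its satisfiability or its projected answer sets. A program has *width* at most $s$ if the outcome of each $P|_D$ is fixed by at most $s$ constants of $D$. In a planning problem these may be the objects that one plan touches.

An outcome-preserving diminution with $s$ constants then exists by definition. The difficulty is to find or verify one without solving the program. Our results are as follows.

1. **Verification.** Every reducer of size $m$ for a program of width $s$ yields a certified diminution with at most $8sm$ constants (Theorem 1). No complexity assumption is needed. The reducer may even take unbounded time, provided that it emits short checkable proofs. The bound cannot be lowered below $sm$ unless $\mathsf{NP}=\mathsf{coNP}$.
2. **Search for common reducers.** If the reducer is monotone, affine over $\mathbb F_2$, or of constant depth, a diminution of comparable size can be found efficiently (Theorem 2).
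3. **Search in the worst case.** Any set of reducers either can be converted into diminutions by small circuits, or itself performs private information retrieval with an unbounded client (Theorem 3). This gives an equivalence (Corollary 1).
4. **Search on generated instances.** Suppose a planted solution needs $s$ constants and can be checked against the reducer's output. Then $O(sm)$ constants that retain it can be found in randomized polynomial time, unless infinitely-often secure key agreement exists (Theorem 4). Under the quadratic residuosity assumption, the exception occurs (Proposition 3).

A rule with $k$ variables has at most $(8sm)^k$ instances under the diminution of Theorem 1, however large the Herbrand universe is.

After discussing earlier work and fixing notation, we prove the verification result. We then turn to algorithms and their limits.

## 2 Related Works

Ground programs can be made smaller by magic sets (Alviano et al. 2012), static filtering (Hanisch and Krötzsch 2026) and body decoupling (Besin, Hecher, and Woltran 2022), among other methods. For diminutions, Yang et al. (2025) study sufficient conditions for correctness and show that checking it is $\mathsf{coNP}$-hard.

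Limits on arbitrary preprocessing are studied in kernelization (Fortnow and Santhanam 2011; Dell and van Melkebeek 2014; Drucker 2015). Deterministic versions of several such bounds have recently been derived from $\mathsf{NP}\ne\mathsf{coNP}$ (arXiv:2612.25558). These results rule out small compressions, whereas we ask what form a small compression can take when one exists. Brakensiek et al. (2025) observe that for many constraint languages, rewriting constraints achieves essentially nothing more than deleting them. To our knowledge, no general conversion from compression to deletion was known.

The closest work is by Harnik and Naor (2010). Given one-way functions, they obtain collision-resistant hashing from a compression of SAT. If witnesses can be carried through the compression, they also obtain private information retrieval and oblivious transfer. Ball et al. (2020) derive cryptography from lossy reductions of hard problems. Our conclusions follow from any reducer, for any program, that outperforms deletion by a sufficient margin.

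We borrow several ideas:

- A collision reveals an index that a retrieval client did not ask for (Ishai, Kushilevitz, and Ostrovsky 2005).
- The protocol in Theorem 4 adapts the reductions of Di Crescenzo, Malkin, and Ostrovsky (2000) and Gertner et al. (2000). Its analysis uses an information bound and a tournament count in the manner of Drucker (2015) and Dell (2016).
- The minimax step follows Lipton and Young (1994) and Impagliazzo (1995).
- Proposition 2 uses Selman's (1979) pruning argument. Proposition 3 uses the scheme of Kushilevitz and Ostrovsky (1997).
- Our supports are analogous to the cruxes of Sankaran (2016).

## 3 Preliminaries

### 3.1 Basic Definitions

Programs are finite and function-free, and may contain disjunction, negation and constraints. We write $AS(P)$ for the answer sets of $P$ and $HU(P)$ for its constants. For $D\subseteq HU(P)$, the program $P|_D$ consists of all instances of rules of $P$ in which every variable is replaced by a member of $D$. Variable-free rules are kept. Following Yang et al., we call $D$ a *diminution*. We identify sets of constants with their characteristic vectors.

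Our examples use one construction. Let $C(D,z)$ be a Boolean circuit, where $D\subseteq\{c_1,\dots,c_t\}$ and $z$ is a bit string. The *circuit program* of $C$ contains the facts `item(c_i)` and the rule `on(X) :- item(X)`. Its remaining rules are variable-free. They guess $z$, evaluate the gates from $z$ and the atoms `on(c_i)`, and forbid output 0, using propositional auxiliary atoms. Under the diminution $D$, its answer sets correspond to the strings $z$ with $C(D,z)=1$.

### 3.2 Hashing and Cryptography

Number the constants by integers below $n$, and let $s\ge1$. Let $p$ be the least prime above $n$. The family $\mathcal H$ consists of the maps
$$x\mapsto((ax+b)\bmod p)\bmod 4s,\qquad 0<a<p,\quad 0\le b<p,$$
indexed by $(a,b)$, so $|\mathcal H|\le4n^2$. Two distinct constants receive the same value under at most a $1/(4s)$ fraction of $\mathcal H$ (Carter and Wegman 1979). Each $g\in\mathcal H$ splits a set of constants into at most $4s$ *buckets*.

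**Lemma 1.**

(a) *If $c\notin Z$ and $|Z|<2s$, then the bucket of $c$ avoids $Z$ for more than half of the $g\in\mathcal H$.*

(b) *Suppose that for every $g$, at most $r$ constants of each bucket are put on a shortlist. Then at most $8sr$ constants are shortlisted for at least half of the $g$.*

*Proof.* Part (a) is a union bound. For (b), there are at most $4sr|\mathcal H|$ pairs $(g,c)$ with $c$ shortlisted for $g$. ∎

**Retrieval.** A circuit $h:\{0,1\}^t\to\{0,1\}^m$ *binds* input $j$ if $h(x)=h(x')$ implies $x_j=x'_j$. A *retrieval scheme* with parameters $(t,m,\ell)$ consists of distributions $\mu_1,\dots,\mu_t$ on such circuits, each described by $\ell\ge t$ bits, where every circuit in the support of $\mu_j$ binds $j$. A client who wants bit $j$ of a database $x$ sends a query $h\sim\mu_j$, and the server answers $h(x)$.

The scheme is *$(S,\varepsilon)$-private* if no circuit of size $S$ distinguishes two of the $\mu_j$ with advantage above $\varepsilon$. This is two-message private information retrieval (PIR) with no bound on the client's running time. We say that *PIR with short answers exists* if, for all positive integers $c$ and $k$, there is an $(\ell^k,\ell^{-k})$-private scheme with $t\ge(2m)^c$ and $\ell\ge k$.

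**Key agreement.** In a *bit agreement protocol*, two probabilistic polynomial-time (PPT) parties receive $1^n$, exchange messages, and always output the same bit. It is an *infinitely-often secure key agreement* if, for every PPT eavesdropper and every $k$, there are infinitely many $n$ at which the eavesdropper guesses the bit from the transcript with probability below $1/2+n^{-k}$.

**Fact 1** (Yao's XOR lemma; see Goldreich, Nisan, and Wigderson 2011; Holenstein 2005). *If infinitely-often secure key agreement does not exist, then for every bit agreement protocol and every $k$, some PPT eavesdropper finds the bit with probability at least $1-n^{-k}$ for all large $n$.*

This is the uniform XOR lemma applied to independent runs of the protocol. It applies because a transcript can be sampled together with its bit.

## 4 Definitions and Properties of Reducers

### 4.1 Definitions

Fix a set $\mathcal P_{remain}$ of output predicates.

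**Definition 1 (Faithful Diminution).** The *outcome* $\mathit{out}(D)$ is the set of projections of the answer sets of $P|_D$ onto $\mathcal P_{remain}$. A diminution $D$ is *faithful* if $\mathit{out}(D)=\mathit{out}(HU(P))$.

Faithfulness is the output-preservation condition of Yang et al., required in both directions. With no output predicates, it means that $P|_D$ and $P$ are equisatisfiable. With all predicates as outputs, it means that they have the same answer sets, so $D$ is safe in the sense of Yang et al.

Theorems 1–3 use only that $\mathit{out}$ is a function of $D$. They therefore also apply to optimal cost, model counts and cautious consequences.

**Definition 2 (Width).** A *support* of $U\subseteq HU(P)$ is a set $W\subseteq U$ such that $\mathit{out}(D)=\mathit{out}(U)$ whenever $W\subseteq D\subseteq U$. The *width* of $P$ is the least $s$ such that every $U$ has a support of size at most $s$. A constant $c\in U$ is *critical* in $U$ if $\mathit{out}(U\setminus\{c\})\ne\mathit{out}(U)$.

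Call $U$ *irredundant* if all its constants are critical. These are the sets at which greedy deletion stops, even when it has access to a solver.

**Proposition 1.** *The width is at least the size of every irredundant set. If $\mathit{out}(D)$ only grows with $D$, or only shrinks, then the width equals the largest such size.*

*Proof.* A support of $U$ contains every constant critical in $U$, which gives the first claim. For the second, take a minimal $W\subseteq U$ with $\mathit{out}(W)=\mathit{out}(U)$. It is irredundant, and by monotonicity it is a support of $U$. ∎

**Example 1 (Planning).** Consider plans of at most $L$ actions, each naming at most $r$ objects. Suppose that a plan is available in $P|_D$ exactly when $D$ contains its objects and $b$ fixed constants, such as the time points. For the outcome "a plan exists", the width is at most $b+rL$, whatever the total number of objects.

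**Definition 3 (Reducer).** A *reducer* of size $m\ge1$ for $P$ is a Boolean circuit $R$, with one input per constant and $m$ outputs, such that $R(D)=R(D')$ implies $\mathit{out}(D)=\mathit{out}(D')$. We call $R(D)$ the *digest* of $D$.

Suppose a deterministic polynomial-time preprocessor turns each pair $(P,D)$ into a ground program, a formula, or any other string of fewer than $m$ bits that determines $\mathit{out}(D)$. Fixing $P$ and padding the output gives a reducer of size $m$. Recovering the outcome from the digest may be arbitrarily hard and may use $P$. The size guarantee must hold for every $D$.

**Definition 4 (Certifying Reducer).** Given a circuit $V(D,y,\pi)$, call $y\in\{0,1\}^m$ a *digest* of $D$ if $V(D,y,\pi)=1$ for some proof $\pi$. Then $V$ is a *certifying reducer* of size $m$ if every $D$ has a digest, and sets with a common digest have the same outcome.

Every reducer gives a certifying reducer. The wider notion also covers preprocessors that consult a solver or a learned model, provided that they log a short checkable proof.

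Unless stated otherwise, $n$ bounds the description length of the reducer, and hence $|HU(P)|$. The width bound $s$, with $1\le s\le n$, is given as input.

**Example 2.** It is tempting to delete $c$ whenever this leaves the digest unchanged. This makes no progress if the digest records $|D|$.

One might instead delete $c$ whenever two sets that differ at $c$ have the same digest. This is unsound. If a solution needs both $a$ and $b$, then $U\setminus\{b\}$ and $U\setminus\{a,b\}$ may have the same digest although $a$ is critical in $U$.

### 4.2 Properties

The second test in Example 2 becomes sound when the two sets vary only within a bucket that avoids the other relevant constants.

**Lemma 2.** *Let $P$ have width at most $s$, and let $c$ be critical in $U$. For more than half of the $g\in\mathcal H$, the bucket $B\subseteq U$ of $c$ satisfies*
$$\mathit{out}(U\setminus A)=\mathit{out}(U)\iff c\notin A\qquad\text{for all }A\subseteq B.\tag{1}$$

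*Proof.* Take supports $W_1$ of $U$ and $W_2$ of $U\setminus\{c\}$, each of size at most $s$. Since $c\in W_1$, the set $Z=(W_1\cup W_2)\setminus\{c\}$ has fewer than $2s$ elements. By Lemma 1(a), $B$ avoids $Z$ for more than half of the $g$.

Fix such a $g$ and let $A\subseteq B$. If $c\notin A$, then $W_1\subseteq U\setminus A\subseteq U$, so the outcome is $\mathit{out}(U)$. If $c\in A$, then $W_2\subseteq U\setminus A\subseteq U\setminus\{c\}$. The outcome is then $\mathit{out}(U\setminus\{c\})$, which differs from $\mathit{out}(U)$. ∎

**Theorem 1.** *There is a deterministic polynomial-time checker with the following property. Let $P$ have width at most $s$, and let $V$ be a certifying reducer of size $m$ for $P$. Given $V$ and $s$:*

1. *the checker accepts a set $D$ with a certificate only if $D$ is faithful;*
2. *it accepts some $D$ with $|D|\le8sm$ and a certificate of length polynomial in $n$.*

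*Proof.* Fix $U$, $c\in U$ and $g\in\mathcal H$. A *collision at $c$* consists of two subsets $A,A'$ of the bucket of $c$ in $U$, with $c\in A$ and $c\notin A'$. It also includes a common digest of $U\setminus A$ and $U\setminus A'$, with both proofs.

A *deletion step* from $U$ to $U\setminus\{c\}$ lists a collision at $c$ for more than half of the $g$. A certificate for $D$ is a sequence of deletion steps from $HU(P)$ to $D$. It has polynomial length and is checked by evaluating $V$.

*Soundness.* Suppose a step deletes a critical constant $c$. By Lemma 2, some $g$ both satisfies (1) and has a listed collision $A,A'$. By (1), the sets $U\setminus A$ and $U\setminus A'$ have different outcomes. This contradicts their common digest. Hence every step preserves the outcome.

*Completeness.* It suffices to show that a deletion step exists whenever $|U|>8sm$. For each $g$, shortlist the constants at which there is no collision.

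Suppose one bucket contained a set $T$ of $m+1$ shortlisted constants. Choose a digest of $U\setminus A$ for each of the $2^{m+1}$ sets $A\subseteq T$. Two distinct sets receive the same digest. This gives a collision at every element of their symmetric difference, a contradiction.

Thus each bucket has at most $m$ shortlisted constants. By Lemma 1(b), some $c\in U$ is shortlisted for fewer than half of the $g$. This $c$ has a deletion step. ∎

The checker never grounds or solves $P$. It trusts only the reducer and the width bound.

The proof works from any starting set in place of $HU(P)$. Conversely, a method that certifies, for every $U$, a subset of at most $k$ constants with the same outcome is itself a certifying reducer of size $k\lceil\log_2(n+1)\rceil$. So diminution is a normal form for certified reduction, at a cost of a factor $O(s\log n)$ in digest size.

Although a faithful diminution of size $s$ always exists, the product $sm$ is unavoidable for certified ones.

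**Proposition 2.** *Fix $s\ge1$ and $m\ge2$. If some polynomial-time checker, which may also read $P$, achieves Theorem 1 for these values with $sm-1$ in place of $8sm$, then $\mathsf{NP}=\mathsf{coNP}$.*

*Proof.* Given formulas $\varphi_1,\dots,\varphi_m$, take disjoint blocks $B_1,\dots,B_m$ of $s$ constants each. Build a circuit program, with no output predicates, that is satisfiable under $D$ exactly when some $i$ has $B_i\subseteq D$ and $\varphi_i$ satisfiable. Its width is at most $s$. The $m$ bits recording which blocks lie in $D$ form a reducer.

A faithful $D$ with fewer than $sm$ constants misses part of some block $B_i$. Deleting $\varphi_i$ from the list therefore does not change whether the list contains a satisfiable formula.

To certify that $\varphi$ is unsatisfiable, start with the list $(\varphi)$. For each variable in turn, replace every listed formula by its two restrictions. Then, while the list has at least $m$ members, take $m$ of them, guess a small certified diminution, and delete one formula as above.

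The list never exceeds $2m$ members, and it contains a satisfiable formula exactly when $\varphi$ is satisfiable. At the end all its formulas are variable-free. Accept if none is true. ∎

## 5 Implementation and Limits

### 5.1 Implementation

For a reducer $R$ and sets $T\subseteq U\subseteq HU(P)$, the *restriction* $R_{U,T}$ is the circuit that maps $A\subseteq T$ to $R(U\setminus A)$. A *$t$-excluder* receives a restriction with $t$ inputs and returns an input that the restriction does not bind. This is the only subroutine that the search needs.

**Algorithm 1:** $\mathrm{Diminish}(R,s,t)$

1. Set $U\leftarrow HU(P)$.
2. If $|U|\le8s(t-1)$, return $U$.
3. For every $g\in\mathcal H$ and every bucket $B$ of $U$, set $L\leftarrow B$. While $|L|\ge t$, choose $T\subseteq L$ of size $t$ and remove from $L$ the constant that the excluder returns on $R_{U,T}$. Shortlist the final $L$ for $g$.
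4. Delete from $U$ one constant that is shortlisted for fewer than half of the $g$. Go to step 2.

**Theorem 2.** *Let $R$ be a reducer of size $m$ for a program of width at most $s$. With any $t$-excluder, Algorithm 1 returns a faithful diminution of size at most $8s(t-1)$, using polynomial time and polynomially many excluder calls. In particular, a faithful diminution can be found:*

1. *of size $8sm$, in polynomial time, given an oracle that finds two inputs with equal output in any circuit with more inputs than outputs;*
2. *of size $8sm$, in polynomial time, if $R$ is affine over $\mathbb F_2$;*
3. *of size $8sr$, in polynomial time, if $R(D)$ is a canonically listed set of at most $r$ ground rules that only grows with $D$;*
4. *of size $O(sm\log^{d-1}n)$, in expected polynomial time, if $R$ is an unbounded fan-in AND/OR/NOT circuit of constant depth $d$.*

*Proof.* Each bucket contributes at most $t-1$ constants to its shortlist, so step 4 is possible by Lemma 1(b).

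Let $c$ be critical in $U$, and let its bucket $B$ satisfy (1). Every $R_{U,T}$ with $c\in T\subseteq B$ binds $c$, because equal digests imply equal outcomes. Hence $c$ is never removed from $L$. By Lemma 2 it is shortlisted for more than half of the $g$, so step 4 does not delete it. The outcome is therefore preserved throughout.

For the four cases we give excluders.

1. Take $t=m+1$. Return a position at which the oracle's two inputs differ.
2. Take $t=m+1$. Find a nonzero kernel vector of the linear part by Gaussian elimination, and return a position in its support.
3. Take $t=r+1$. Remove the elements of $T$ from $U$ one at a time. The set of rules can shrink at most $r$ times, so some removal leaves it unchanged. Return that element.
4. Each output bit of a restriction has average sensitivity $O(\log^{d-1}n)$ (Boppana 1997). For a suitable $t=O(m\log^{d-1}n)$, flipping a random position of a random input therefore leaves all outputs unchanged with probability at least $1/2$. Sample until this happens, and return the position. ∎

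Case 3 includes polynomial-time grounders that select rule instances by a positive Datalog relevance analysis. The derivations used in that analysis may be arbitrarily long.

### 5.2 Arbitrary Reducers

If no small excluder exists, then the restrictions of the reducers can be used as private queries.

**Theorem 3.** *Let $\mathcal R$ be any set of reducers of size $m$ and description length at most $n$, for programs of width at most $s$. Let $2\le t\le n$, $S\ge1$ and $0<\varepsilon<1$. At least one of the following holds.*

1. *A circuit of size polynomial in $n$, $S$ and $1/\varepsilon$ maps every $R\in\mathcal R$ to a faithful diminution with at most $8st$ constants.*
2. *There is an $(S,\varepsilon)$-private retrieval scheme for $t$-bit databases with $m$-bit answers, all of whose queries are restrictions of members of $\mathcal R$.*

*Proof.* Encode the $t$-input restrictions of members of $\mathcal R$ by strings of a common length $\ell=n^{O(1)}$. Let $K_j$ be the set of those that bind $j$. Assume that statement 2 fails. By Theorem 2 it suffices to build a small circuit that is a $t$-excluder. If some $K_j$ is empty, the circuit always returns $j$.

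Otherwise consider the following finite zero-sum game. One player chooses a tuple $(h_1,\dots,h_t)\in K_1\times\dots\times K_t$. The other chooses indices $i,j$ and a Boolean circuit $C$ of size at most $S$, and receives $C(h_i)-C(h_j)$.

The marginals of any mixed strategy of the first player form a retrieval scheme. This scheme is not private, so some reply earns more than $\varepsilon$. By the minimax theorem, one distribution on triples $(i,j,C)$ earns at least $\varepsilon$ against every tuple.

There are at most $2^{t\ell}$ tuples. By Hoeffding's inequality and a union bound, some list of $O(t\ell/\varepsilon^2)$ triples has positive total payoff against all of them. With sums taken over this list, put
$$f_u(h)=\sum_{(i,j,C):\,i=u}C(h)-\sum_{(i,j,C):\,j=u}C(h),\qquad a_u=\min_{h\in K_u}f_u(h).$$
The total payoff against a tuple is $\sum_uf_u(h_u)$. Choosing each $h_u$ to attain the minimum gives $\sum_ua_u>0$.

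On the other hand, $\sum_uf_u(h)=0$ for every single $h$. So every $h$ has an index $u$ with $f_u(h)<a_u$, and this inequality implies $h\notin K_u$. The excluder has the list and the integers $a_u$ built in, and returns such a $u$. ∎

The converse also holds, up to polynomial factors.

**Corollary 1.** *The following are equivalent.*

1. *For some constant $c$, a polynomial-size circuit family maps every triple $(P,R,s)$, where $P$ has width at most $s$ and $R$ is a reducer of size $m$ for $P$, to a faithful diminution with at most $(2sm)^c$ constants.*
2. *PIR with short answers, as defined in Section 3.2, does not exist.*

*Proof.* Assume statement 2. Then for some $c$ and $k$, no scheme with $t\ge(2m)^c$ and $\ell\ge k$ is $(\ell^k,\ell^{-k})$-private. Fix the input length $n$ and values $s,m\le n$, and put $t=(2m)^c$. If $t>n$, return $HU(P)$.

Otherwise apply Theorem 3 to all reducers with these parameters. Pad the queries so that $\ell\ge k$, and take $S=\ell^k$ and $\varepsilon=\ell^{-k}$. The resulting circuit has polynomial size and returns at most $8s(2m)^c\le(2sm)^{c+3}$ constants. Combining the circuits for all $s$ and $m$ gives statement 1.

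Now assume statement 1. Given $h:\{0,1\}^t\to\{0,1\}^m$, let $J$ be the set of inputs that it binds. Then $|J|\le m$, since the output determines all these bits.

Let $P_h$ be the circuit program on $c_1,\dots,c_t$ that guesses an index $j$ and two strings $x,x'$. It accepts if $c_j\in D$, or if $h(x)=h(x')$ and $x_j\ne x'_j$. Its output atoms record only $j$. Thus
$$\mathit{out}(D)=\{j:\ c_j\in D\text{ or }j\notin J\}.$$
It follows that $h$ is a reducer for $P_h$, that $P_h$ has width at most $m$, and that every faithful diminution contains $c_j$ for all $j\in J$.

Take a retrieval scheme with $t\ge(2m)^{2c+1}$. Let $D(h)$ be the diminution computed from $(P_h,h,m)$. Then $|D(h)|\le(2m^2)^c\le t/2$. So for some $j$, the event $c_j\in D(h)$ has probability at most $1/2$ under $\mu_1$. It has probability 1 under $\mu_j$. This is a distinguisher of size $\ell^{O(1)}$ with advantage at least $1/2$, which proves statement 2. ∎

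### 5.3 Generated Benchmarks

The client in Theorem 3 need not be efficient. For instances that are generated together with a solution, we obtain a protocol in which both parties are efficient.

**Definition 5 (Planted Benchmark).** Let $s=s(n)\le n$ be computable in time polynomial in $n$. A *planted benchmark* is a PPT generator that, on input $1^n$, produces:

- a program $P$ with at most $n$ constants and a reducer $R$ for it, both public;
- a nonempty set $W\subseteq HU(P)$ with $|W|\le s$ and a circuit $\tau$, both secret.

We require that for every $D$, $\tau(R(D))=1$ if and only if $W\subseteq D$.

In the intended case, the generator knows a solution that survives in $P|_D$ exactly when $D$ contains the constants $W$ that it uses. The circuit $\tau$ checks this solution against the reduced program. Other solutions may exist, and no bound on the width is assumed.

**Theorem 4.** *Assume that infinitely-often secure key agreement does not exist. Then for every planted benchmark and every $k$, there is a PPT algorithm that, given $1^n$ and a generated reducer $R$ of size $m$, returns a set $D$ with $|D|\le520sm$. For all large $n$, it satisfies $W\subseteq D$ with probability at least $1-n^{-k}$.*

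*Proof.* We define a protocol whose secret bit says which of two constants is needed. An eavesdropper for it will let us compare constants.

*The protocol.* If either party aborts, it says so and both output 0.

1. Alice generates $\omega=(P,R,W,\tau)$. She chooses $g\in\mathcal H$, $c\in W$ and $c'\in HU(P)$ uniformly and independently. Let $B$ be the bucket of $c$ in $HU(P)$. She aborts unless $B\cap W=\{c\}$ and $c'\in B\setminus\{c\}$. Otherwise she sends $R$ and $B$.
2. Bob chooses $A\subseteq B$ uniformly and sends $y=R(HU(P)\setminus A)$. Write $x_a=1$ if $a\in A$, and $x_a=0$ otherwise.
3. Alice sends the unordered pair $\{c,c'\}$ and the bit $v=1-\tau(y)$.
4. Bob aborts if $x_c=x_{c'}$.

Since $B\cap W=\{c\}$, we have $v=x_c$. If Bob does not abort, he therefore knows which member of the pair is $c$. Both parties output 1 if $c<c'$, and 0 otherwise, so they always agree.

By Fact 1, some PPT eavesdropper $E$ errs with probability at most $n^{-k}/(128n^4)$ for all large $n$. On a transcript without an abort, we read its output as a guess of which member of the pair is $c$.

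By Markov's inequality, with probability at least $1-n^{-k}/2$ over $\omega$, the error of $E$ conditioned on $\omega$ is at most $1/(64n^4)$. Fix such an $\omega$.

Consider any triple $(g,c,c')$ on which Alice does not abort. The probability that she chooses it and Bob does not abort is at least $1/(2|\mathcal H|n^2)\ge1/(8n^4)$. Conditioned on this event, $E$ therefore errs with probability at most $1/8$.

*Simulating a transcript.* Given $R$, a bucket $B$ and a pair $\{a,b\}\subseteq B$, a *trial* proceeds as follows. Choose a uniform bit $v$, and choose $A\subseteq B$ uniformly subject to $x_a=x_b=v$. Run $E$ on the transcript consisting of $R$, $B$, $R(HU(P)\setminus A)$, $\{a,b\}$, $v$ and the announcement that Bob does not abort. A trial uses no secret information.

Fix $g$ and $c\in W$ whose bucket satisfies $B\cap W=\{c\}$. For $c'\in B\setminus\{c\}$, a trial on $\{c,c'\}$ has $x_{c'}=v$, whereas a real transcript without an abort has $x_{c'}=1-v$. Nothing else differs. The statistical distance between the two transcripts is thus
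$$\Delta(c')=\frac12\sum_{v\in\{0,1\}}\mathrm{SD}\big((y\mid x_c=v,x_{c'}=0),\ (y\mid x_c=v,x_{c'}=1)\big),$$
where $y=R(HU(P)\setminus A)$ for uniform $A\subseteq B$.

The bits $x_a$ are independent and $y$ has $m$ bits, so
$$\sum_{c'\in B\setminus\{c\}}I(x_{c'};y\mid x_c)\le m.$$
Pinsker's and Jensen's inequalities give $I(x_{c'};y\mid x_c)\ge\Delta(c')^2/2$. Hence $\Delta(c')>1/4$ for at most $32m$ constants $c'$. For every other $c'$, a trial on $\{c,c'\}$ names $c$ with probability at least $1-1/8-1/4=5/8$.

*The algorithm.* For each $g$, each bucket and each pair in that bucket, run $2n+1$ trials. The constant named more often wins the pair. Shortlist the constants that lose at most $32m$ pairs. Return the set $D$ of constants shortlisted for at least half of the $g$.

If a bucket has $z$ shortlisted constants, they lose $\binom z2$ pairs among themselves. So $\binom z2\le32mz$, which gives $z\le64m+1$. By Lemma 1(b), $|D|\le8s(64m+1)\le520sm$.

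By Hoeffding's inequality and a union bound, the following holds except with probability $e^{-\Omega(n)}$: every $c\in W$ is shortlisted for every $g$ that separates it from the rest of $W$. By Lemma 1(a), more than half of the $g$ do so, and hence $W\subseteq D$. The total failure probability is at most $n^{-k}/2+e^{-\Omega(n)}\le n^{-k}$ for large $n$. ∎

Finally, we show that the cryptographic exception occurs under a standard assumption. The *quadratic residuosity assumption* concerns a random $\lambda$-bit product $N$ of two primes of equal length. It states that no PPT algorithm given $N$ distinguishes, with non-negligible advantage, a random square in $\mathbb Z_N^*$ from a random non-square of Jacobi symbol $+1$.

**Proposition 3.** *Under the quadratic residuosity assumption, for every integer $a\ge1$ there is a planted benchmark with $t=\lambda^a$ constants, width 1, $|W|=1$ and reducers of size $\lambda$, such that the following holds. For every PPT algorithm and all large $\lambda$, the probability that it finds a faithful diminution with at most $t/2$ constants is below $2/3$.*

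*Proof.* Generate $N$ together with its factors, and choose $j\le t$ uniformly. Let $y_j$ be a random non-square of Jacobi symbol $+1$, and let the other $y_i$ be random squares. Put
$$R(D)=\prod_{c_i\in D}y_i\bmod N.$$
Let $P$ be the circuit program, with no output predicates, that guesses a nontrivial factor of $N$ and checks by Euler's criterion that $R(D)$ is a non-square modulo that factor.

Then $P|_D$ is satisfiable exactly when $c_j\in D$. So the width is 1, $R$ is a reducer, and $W=\{c_j\}$. The circuit $\tau$ performs the same test with a known factor.

Suppose an algorithm succeeds with probability at least $2/3$ for infinitely many $\lambda$. Given a challenge $(N,y)$, build an instance with $y_j=y$ and run the algorithm. Accept if it returns a set $D$ with $|D|\le t/2$ and $c_j\in D$.

If $y$ is a non-square, we accept with probability at least $2/3$. If $y$ is a square, then $j$ is independent of the instance, and we accept with probability at most $1/2$. This contradicts the assumption. ∎

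In this example, $N$ and the digest can be written as a stand-alone ground program of size $\lambda^{O(1)}$, with an exponent independent of $a$. Compression thus beats efficient diminution by an arbitrary polynomial factor.

## 6 Conclusion

For programs of width $s$, every certifiable reduction to $m$ bits can be replaced by a certified choice of $8sm$ constants, and the order $sm$ is optimal unless $\mathsf{NP}=\mathsf{coNP}$. A reducer that small circuits cannot match by choosing constants yields private information retrieval with an unbounded client. On planted benchmarks, a reducer that efficient algorithms cannot match yields infinitely-often secure key agreement.

These results concern size and polynomial-time computability, and we make no claim about the practical speed of Algorithm 1. Two questions remain open. Does Theorem 4 extend from one planted solution to every outcome of small width that the generator can decode? And is there a similar normal form for interactive grounders that rely on uncertified answers from a solver?
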